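# Tight inapproximability for capacitated cluster editing with cheap insertions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cluster editing with clusters of at most $k$ vertices, where deleting an edge costs $1$ and inserting one costs $\lambda\in[0,1]$. For fixed $k$, sampling from the cluster LP is a $2$-approximation. For $\lambda=1$, Ma et al. (*arXiv 2026*) combined sampling with pivoting and downsizing to beat $2$ by a margin independent of $k$. We ask whether such a margin survives when insertions become cheap, and show that it does not. Under the Unique Games Conjecture, the best achievable ratio tends to $2$ if and only if $k\to\infty$ and $\lambda\to0$. More precisely, for every $\epsilon>0$ there is a constant $k$ for which ratio $2-\epsilon$ is NP-hard at all small $\lambda$. This holds on unweighted graphs of bounded degree, and even if the algorithm may use clusters of $|V|^{1-\epsilon}$ vertices. The case $\lambda=0$ is $k$-Edge Separator, for which the known hardness at constant $k$ was an unspecified factor above $1$. Our result shows that the factor $2$ of Gupta et al. (*SODA 2019*) is the optimal constant for that problem.

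## 1 Introduction

In correlation clustering [BBC04], also called Cluster Editing, each pair of vertices is positive or negative. A partition pays for each positive pair that it separates (a *deletion*) and each negative pair that it joins (an *insertion*). In the capacitated problem [PM15], no cluster may have more than $k$ vertices.

For constant $k$ the capacitated cluster LP has polynomial size, and sampling clusters from it loses a factor of at most $2$. Ma et al. [MCC26] improved this to $1.9+\epsilon$ and then to $1.7537+\epsilon$, for all $k$ at once. Their analysis finds a saving in every triangle with two positive edges and one negative edge, so it depends on insertions being charged.

A capacity, however, keeps the problem meaningful even when insertions are free. We therefore give insertions a price $\lambda\in[0,1]$ and ask:

> Does the capacity alone allow a ratio bounded away from $2$, or must the improvement vanish with the price of an insertion?

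The integrality gap does not decide this. On a positive clique with $k+1$ vertices, the optimum is $k$ and the LP value is at most $(k+1)/2$, for every $\lambda$. Thus the gap approaches $2$ even at $\lambda=1$, where better algorithms exist.

### 1.1 Our results

Let $p(\mathcal P)$ and $q(\mathcal P)$ be the numbers of deletions and insertions of a partition $\mathcal P$. Our main result is the following.

**Theorem 1.** *Assume the Unique Games Conjecture. For every $\epsilon\in(0,1)$ there are an integer $k$ and a rational $\lambda_0>0$ such that, given a graph $(V,E^+)$ of maximum degree at most $k$ and a number $B>0$, it is NP-hard to distinguish between the following cases.*

- ***Yes:** some partition $\mathcal P$ into clusters of size at most $k$ has $p(\mathcal P)+\lambda_0\,q(\mathcal P)\le B$.*
- ***No:** every partition $\mathcal P$ into clusters of size at most $|V|^{1-\epsilon}$ has $p(\mathcal P)>(2-\epsilon)B$.*

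A recent preprint [OAI26] announces a proof of the conjecture [Kho02], which would make Theorem 1 unconditional. We use the conjecture only as the starting point of a reduction.

Two short rounding arguments show that a large capacity and a small price are both necessary for this hardness.

**Theorem 2.** *For every fixed $k\ge2$ and rational $\lambda\in[0,1]$, there is a randomized polynomial-time algorithm with expected ratio*
$$2-\max\left\{\frac4{k^2+k+2},\ \frac{\lambda}{10}\right\}.$$

Let $\alpha(k,\lambda)$ be the infimum of the expected ratios of randomized polynomial-time algorithms for fixed $k$ and $\lambda$.

**Corollary 1.** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For integers $k_i\ge2$ and rationals $\lambda_i\in[0,1]$, we have $\alpha(k_i,\lambda_i)\to2$ if and only if $k_i\to\infty$ and $\lambda_i\to0$.*

The difficulty in Theorem 1 is that the intended clusters must have constant size. In our reduction every vertex carries $m$ *tags*, one in each of $m$ *slots*, and each tag occurs at only constantly many vertices. One kind of edge resamples a slot. Clustering by the tag in a designated slot has normalized cost $1$, and we prove that a partition into small parts that favors no slot costs nearly $2$. A second kind of edge rotates the slots, so that designating a slot consistently amounts to solving a unique game. A third kind makes large clusters useless.

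### 1.2 Related work

Without capacities and at $\lambda=1$, the cluster LP of Cao et al. [CCL24] has led to the ratio $1.3865+\epsilon$ of García-Soriano and Schohn [GS26]. Azizeddin and Kipouridis [AK26] then obtained a ratio slightly below $4/3$. Up to scaling, our objective is the LambdaCC objective of Veldt et al. [VGW18]. With fixed capacities and $\lambda=1$, APX-hardness is due to Il'ev et al. [IIN16].

At $\lambda=0$ the problem is $k$-Edge Separator: delete the fewest edges so that every component has at most $k$ vertices. Lee [Lee19] gave an $O(\log k)$-approximation. Gupta et al. [GLL19] gave a $2$-approximation in time $|V|^{k+O(1)}$ and a $(2+\epsilon)$-approximation in FPT time. They also proved NP-hardness of some factor above $1$ for $k=3$. Theorem 1 rules out ratio $2-\epsilon$ in time $f(k)|V|^{g(k)}$ for all functions $f,g$, unless $\mathrm P=\mathrm{NP}$. When $k$ grows with the input, the Small Set Expansion Hypothesis excludes every constant ratio [RST12], but this says nothing about fixed $k$.

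Earlier factor-two hardness results for related problems use unbounded clusters. Manokaran et al. [MNRS08] turn integrality gaps for metric labeling, such as that of Kleinberg and Tardos [KT02], into Unique Games hardness with a fixed number of labels. Cao and Xu [CX26] reduce Vertex Cover to Cluster Deletion using a large clique, and note that ratio $1.92$ is attainable there when cluster sizes are bounded.

### 1.3 Organization of the paper

Section 2 fixes notation and states the known results that we use. Section 3 proves Theorem 2. Section 4 proves a lower bound for partitions of a product space. Section 5 builds the reduction on that bound and proves Theorem 1 and Corollary 1. Section 6 concludes.

## 2 Preliminaries

An instance is a graph $(V,E^+)$, whose non-edges form $E^-$. A partition is *$k$-feasible* if all its parts have size at most $k$. We write $I(\mathcal P)$ for the set of pairs inside parts of $\mathcal P$, so that
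$$p(\mathcal P)=|E^+\setminus I(\mathcal P)|,\qquad q(\mathcal P)=|E^-\cap I(\mathcal P)|,\qquad \mathrm{cost}(\mathcal P)=p(\mathcal P)+\lambda q(\mathcal P).$$
The minimum cost of a $k$-feasible partition is $\mathrm{OPT}_k$.

### 2.1 The capacitated cluster linear program

The LP has a variable $z_S\ge0$ for each nonempty set $S$ of size at most $k$, subject to $\sum_{S\ni v}z_S=1$ for all $v$. With $x_{uv}=1-\sum_{S\ni u,v}z_S$, it minimizes
$$L(z)=\sum_{uv\in E^+}x_{uv}+\lambda\sum_{uv\in E^-}(1-x_{uv}).$$
For fixed $k$, an optimal $z$ can be found in polynomial time, and $L(z)\le\mathrm{OPT}_k$. Following [MCC26], define the *slack*
$$\sigma(z)=\sum_{uv\in E^+}\frac{2x_{uv}^2}{1+x_{uv}}+\sum_{uv\in E^-}\frac{(1-x_{uv})(1+2x_{uv})}{1+x_{uv}}.$$

**Lemma 1** ([MCC26, Lemmas 1, 2 and 5]). *Let $z$ be any feasible solution. The following procedures run in expected polynomial time.*

1. *Cluster sampling returns a $k$-feasible partition $\mathcal R$ that separates each pair $uv$ with probability $2x_{uv}/(1+x_{uv})$.*
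2. *The pivot algorithm of [ACN08] returns a partition $\mathcal P$ with $\mathbb E[p(\mathcal P)+q(\mathcal P)]\le\frac92\sigma(z)$.*
3. *Downsizing returns a $k$-feasible refinement $\mathrm{Split}_k(\mathcal P)$ of $\mathcal P$ that separates the fewest pairs of $I(\mathcal P)$ among all $k$-feasible refinements.*

### 2.2 Two analytic tools

The first tool is the tensorization inequality of Latała and Oleszkiewicz [LO00]. Let $g\ge0$ be a function on a finite product probability space, and let $\mathbb E_i$ average over coordinate $i$. For $0<\theta\le1$,
$$\mathbb E[g^{1+\theta}]-(\mathbb Eg)^{1+\theta}\le\sum_i\mathbb E\big[g^{1+\theta}-(\mathbb E_ig)^{1+\theta}\big].\tag{1}$$

The second is the existence of explicit expanders. A *$\gamma$-expander* is a regular multigraph, with loops allowed, whose random-walk matrix is within $\gamma$ of the uniform averaging matrix in operator norm. For each $\gamma>0$, there is a degree $D_\gamma$ for which $\gamma$-expanders on any number of vertices can be constructed in polynomial time. For example, one may add loops to the expanders used in [Din07] and take a power.

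### 2.3 Shift games

A *shift game* over $\mathbb Z_m$ is a bipartite multigraph $H$ with shifts $c(v,e)=-c(v',e)\in\mathbb Z_m$ for each edge $e=vv'$. A labeling $\ell:V(H)\to\mathbb Z_m$ *satisfies* $e$ if $\ell(v')=\ell(v)+c(v,e)$. The *value* of $H$ is the largest fraction of edges satisfied by a labeling.

The next lemma combines a theorem of Khot et al. [KKMO07] with a standard degree reduction in the style of the zig-zag product [RVW02].

**Lemma 2.** *Assume the Unique Games Conjecture. For every $\delta>0$ there are $m,D\ge2$, with $D$ a multiple of $D_{1/2}$, such that it is NP-hard to distinguish $D$-regular shift games over $\mathbb Z_m$ of value at least $1-\delta$ from those of value at most $\delta$.*

*Proof.* Put $\gamma=\delta/8$. By [KKMO07], for some $m$ it is NP-hard to distinguish value at least $1-\gamma$ from value at most $\gamma$ for weighted systems of equations $\ell(v')-\ell(v)=c$ over $\mathbb Z_m$, of total weight $1$. We may assume that equations with $v=v'$ and $c\ne0$ weigh at most $\gamma$, since otherwise the first case is excluded.

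Make two copies of each variable, and use the first for $v$ and the second for $v'$ in each equation. This does not decrease the value. Conversely, given a labeling of the copies, give each variable one of its two labels at random. Apart from the equations just mentioned, each satisfied equation stays satisfied with probability at least $1/4$. So the value in the second case is at most $5\gamma$. Replacing weights by polynomially bounded multiplicities changes values by at most $\gamma$.

Now replace each variable $v$ by the cloud of its occurrences $(v,e)$, and fix a $\gamma$-expander on each cloud. For each equation $e=vv'$, impose a copy of it between every expander neighbor of $(v,e)$ and every expander neighbor of $(v',e)$. The resulting game is bipartite and $D_\gamma^2$-regular. Labelings that are constant on clouds keep their value.

Encode a labeling of the new game by standard basis vectors $F(v,e)\in\mathbb R^m$, and let $A$ be the expander walk. The value of the labeling is the average over $e$ of the inner product of $AF(v',e)$ with the appropriate cyclic shift of $AF(v,e)$. Replacing $A$ by averaging over clouds changes this by at most $2\gamma$. It also turns the expression into the expected value of a random labeling of the previous system. Hence the value in the second case is at most $8\gamma$. Finally, repeat every edge $D_{1/2}$ times. $\square$

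## 3 Two ratios below two

Fix an optimal LP solution $z$. Let $\mathcal T$ be the partition into connected components of the graph of pairs with $x_{uv}<1/k$.

**Lemma 3.** *The partition $\mathcal T$ is $k$-feasible, and $1-x_{uv}\ge1/k$ for every $uv\in I(\mathcal T)$.*

*Proof.* Take a rooted tree with $t\ge1$ edges in this graph. A set that contains the root but not the whole tree contains some parent and misses its child. Such sets have total $z$-weight less than $t/k$. So the sets containing the whole tree have weight greater than $1-t/k$.

For $t=k$ this would give a set of more than $k$ vertices with positive weight. Hence every component has at most $k$ vertices. Applying the bound to a spanning tree of a component gives the second claim. $\square$

**Proof of Theorem 2.** For the first ratio, output $\mathcal T$ with probability $\pi=2/(k^2+k+2)$, and output $\mathcal R$ otherwise. By Lemmas 1 and 3, the expected cost of a pair is at most its LP contribution times

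- $2(1-\pi)$, if it is positive and $x_{uv}<1/k$;
- $(1-\pi)\frac{2k}{k+1}+\pi k=2(1-\pi)$, if it is positive and $x_{uv}\ge1/k$;
- $(1-\pi)+\pi k\le2(1-\pi)$, if it is negative.

This gives the ratio $2-4/(k^2+k+2)$, and does so even for arbitrary nonnegative pair weights.

For the second ratio, we follow the price $\lambda$ through the hybrid argument of [MCC26]. Since $\lambda\le1$, Lemma 1(1) gives
$$\mathbb E[\mathrm{cost}(\mathcal R)]\le2L(z)-\lambda\sigma(z).$$
Let $\mathcal P$ be the pivot partition and $\mathcal O$ an optimal $k$-feasible partition. Their common refinement separates at most $p(\mathcal O)+q(\mathcal P)$ pairs of $I(\mathcal P)$. Parts (2) and (3) of Lemma 1 therefore give
$$\mathbb E[\mathrm{cost}(\mathrm{Split}_k(\mathcal P))]\le\mathrm{OPT}_k+\mathbb E[p(\mathcal P)+(1+\lambda)q(\mathcal P)]\le\mathrm{OPT}_k+9\sigma(z).$$
Mixing the two partitions with probabilities $9/(9+\lambda)$ and $\lambda/(9+\lambda)$ cancels the slack. The resulting ratio is $2-\lambda/(9+\lambda)\le2-\lambda/10$. $\square$

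## 4 A partition theorem for product spaces

Let $\Omega$ be a set of $N$ *tags*. We call the coordinates of $\Omega^m$ *slots*, index them by $\mathbb Z_m$, and write $\mu$ for the uniform measure. For a uniform $T\in\Omega^m$, let $T^j$ be obtained by resampling slot $j$ uniformly. For a partition $\mathcal C$ of $\Omega^m$, put
$$\Phi(\mathcal C)=\sum_{j\in\mathbb Z_m}\Pr[\,\mathcal C\text{ separates }T\text{ and }T^j\,].$$

Grouping points by the tag in one fixed slot gives $\Phi=1-1/N$. We show that if the parts are small and $\Phi$ is noticeably below $2$, then a short list of slots plays this role on a noticeable fraction of the points. The length of the list will not depend on $m$.

Throughout this section,
$$0<\tau\le\tfrac1{15},\qquad \eta=\tau^{1/\tau^2},\qquad m\ge2,\qquad N\ge1/\tau,\qquad 0<\rho\le\left(\frac{\tau}{2m}\right)^m.$$
A part is *thin* if its measure is less than $\rho$. Let $\Delta$ be the union of the parts that are not thin.

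**Lemma 4.** *The thin parts of $\mathcal C$ can be subdivided into pieces so that the resulting partition $\mathcal C'$ has $\Phi(\mathcal C')\le\Phi(\mathcal C)+\tau$, and all points of each piece $Q$ have a common tag $o(Q)$ in some slot $j(Q)$.*

*Proof.* Put $\zeta=\tau/(2m)$. An *$r$-flat* is a subset of $\Omega^m$ obtained by fixing $m-r$ slots. Let $S$ be what remains of a thin part. While $S\neq\emptyset$, choose an $r$-flat $F$ with $|S\cap F|\ge(\zeta N)^r$ and $r$ as large as possible, and remove the piece $Q=S\cap F$.

Such a flat exists, because $r=0$ is allowed. Thinness gives $r<m$, so we can take any fixed slot of $F$ as $j(Q)$.

Suppose that $T\in Q$ and $T'\in S\setminus Q$ differ only in slot $j$. Then $j$ is fixed in $F$. The point $T'$ lies in the $(r+1)$-flat obtained by freeing $j$, and it determines $T$. By maximality of $r$, there are fewer than $(\zeta N)^{r+1}\le\zeta N|Q|$ such pairs for each $j$.

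In total, at most $m\zeta N^{m+1}$ unordered pairs differing in one slot are newly separated. Each adds $2N^{-m-1}$ to $\Phi$, so the increase is at most $2m\zeta=\tau$. $\square$

Call a piece $Q$ *heavy* if $|Q|\ge\eta N^{m-1}$, and *light* otherwise. Let $s_i(T)$ be the probability, given $T$, that $T^i$ lies in the same part of $\mathcal C'$ as $T$. Let $f(T)$ be the number of slots $i$ with $s_i(T)\le\tau$. On every piece $Q$ we have $s_{j(Q)}=1/N\le\tau$, so $f\ge1$. On light pieces there is, on average, almost one more such slot.

**Lemma 5.** *For every light piece $Q$,*
$$\mathbb E_{T\in Q}f(T)\ge2-\tau-\tau\,\mathbb E_{T\in Q}\sum_i(1-s_i(T)).$$

*Proof.* Let $g$ be the indicator of $Q$ on the $(m-1)$-flat that has $o(Q)$ in slot $j(Q)$. Its mean $\beta$ is less than $\eta$. Apply (1) with $\theta=\tau^2$, use $\mathbb E[(\mathbb E_ig)^{1+\theta}]=\mathbb E[g\,(\mathbb E_ig)^\theta]$, and divide by $\beta$. Since $\eta^\theta=\tau$, we obtain
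$$1-\tau\le1-\beta^\theta\le\mathbb E_{T\in Q}\sum_{i\ne j(Q)}\big(1-s_i(T)^\theta\big).$$
A summand with $s_i\le\tau$ is at most $1$. For $s>\tau$,
$$1-s^\theta\le\theta\ln\frac1s\le\theta\,\frac{1-s}s\le\tau(1-s).$$
Adding the contribution $1$ of slot $j(Q)$ to $f$ proves the lemma. $\square$

Let $A_j$ be the union of the heavy pieces with slot $j$, and define
$$J=\{j:\mu(A_j)\ge\tau\eta\},\qquad A=\bigcup_{j\in J}A_j.$$
The sets $A_j$ are disjoint, so the *list* $J$ has at most $1/(\tau\eta)$ elements.

**Theorem 3.** $\ \Phi(\mathcal C)\ge2-2\mu(\Delta)-\mu(A)-8\tau$.

*Proof.* By Lemma 4 we may assume $\Phi(\mathcal C')\le2$. Let $\mu_{\rm h}$ and $\mu_{\rm l}$ be the total measures of the heavy and light pieces, so that $\mu_{\rm h}+\mu_{\rm l}=1-\mu(\Delta)$. Since $\Phi(\mathcal C')=\mathbb E\sum_i(1-s_i)$, Lemma 5 gives
$$\mathbb Ef\ge\mu_{\rm h}+2\mu_{\rm l}-3\tau.\tag{2}$$

For $j\in J$, the points $T$ and $T^j$ are separated by $\mathcal C'$ with probability at least $(1-\tau)\Pr[s_j\le\tau]$.

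For $j\notin J$, there are at most $\mu(A_j)N/\eta<\tau N$ heavy pieces with slot $j$. Thus fewer than $\tau N$ tags occur in slot $j$ of $A_j$, and $\Pr[T^j\in A_j\mid T]\le\tau$ for every $T$. Consider two disjoint events, each of which implies separation.

- We have $s_j(T)\le\tau$, and $T^j$ lies outside both $A_j$ and the part of $T$. This has probability at least $(1-2\tau)\Pr[s_j\le\tau]$.
- We have $T^j\in A_j$ and $T^j\ne T$. This has probability $(1-1/N)\mu(A_j)$.

Summing over all slots and using (2),
$$\Phi(\mathcal C')\ge(1-2\tau)\big(\mathbb Ef+\mu_{\rm h}-\mu(A)\big)\ge(1-2\tau)\big(2-2\mu(\Delta)-\mu(A)-3\tau\big).$$
The last bracket is at most $2$, so the factor $1-2\tau$ loses at most $4\tau$. Lemma 4 loses one more $\tau$. $\square$

## 5 A matching hardness of approximation

### 5.1 The construction

Given $\epsilon$, choose constants in the following order.

1. Put $\tau=1/\lceil15/\epsilon\rceil$, $\eta=\tau^{1/\tau^2}$, $W=\tau^{-3}$ and $\delta=\eta^2\tau^8$.
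2. Take $m$ and $D$ from Lemma 2. Put $a=\frac12D^{1-m}$ and $d=W/a$, which is an integer.
3. Put $\displaystyle\rho=\min\left\{\left(\frac\tau{2m}\right)^m,\ \frac{\tau^3\eta^2}{m(D+1)^d}\right\}$.
4. Choose positive integers $r$ and $h$ with $(1-a/2)^r\le\rho\tau^2/2$ and $\epsilon(d+h)\ge d+r+1$.

Let $H$ be a $D$-regular shift game over $\mathbb Z_m$. Let $M$ be the least even integer with
$$M\ge\max\{|V(H)|,\ 2^{h+1}/(\rho\tau)^2\}.$$
Let $X$ be the bipartite double cover of a $\frac12$-expander on $M/2$ vertices, with edges repeated to make it $D$-regular. The second largest eigenvalue of its random walk is at most $1/2$. Give all its edges shift $0$.

**States.** A *location* is a tuple $w\in V(H)^d\times V(X)^h$. Its first $d$ coordinates are *game coordinates*, and the others are *expander coordinates*. A *tag at $w$* is a tuple of $d+h$ edges whose $i$-th entry is incident with $w_i$. The set $\Omega_w$ of tags at $w$ has size $N=D^{d+h}\ge1/\tau$. A given tag belongs to $\Omega_w$ for exactly $2^{d+h}$ locations $w$.

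A *state* is a tuple
$$T=(w;o_0,\dots,o_{m-1}),\qquad o_j\in\Omega_w.$$
The states with location $w$ form the *fibre* $\Omega_w^m$. Let $n$ be the number of states, which is polynomial in $|V(H)|$. From now on $\mu$ is the uniform measure on all states.

**Flips.** Suppose that all $m$ tags of $T$ have the same edge $e=w_iw_i'$ as their $i$-th entry. Then $\mathrm{flip}_i$ replaces $w_i$ by $w_i'$ and moves the tag in each slot $j$ to slot $j+c(w_i,e)$. The tags themselves are unchanged, and they are valid at the new location. If the tags do not all agree in entry $i$, then $\mathrm{flip}_i$ fixes $T$.

A flip changes only its own coordinate of the location and rotates the slots. Hence the flips are commuting involutions.

**Moves.** We use three kinds of random moves.

- A *slot move* $P_j$ resamples $o_j$ uniformly from $\Omega_w$.
- The *game move* $\Pi_1$ applies $\mathrm{flip}_i$ with probability $1/2$, independently for each game coordinate $i$.
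- The *expander move* $\Pi_2$ does the same for the expander coordinates.

We identify moves with their transition matrices, and record two properties of $\Pi_1$ and $\Pi_2$.

**(F1)** Each is the average over a finite group of permutations of the states. It is therefore an orthogonal projection in $L^2(\mu)$ that fixes constants.

**(F2)** Start from a uniform state in any fibre. The coordinates of the location on which the move acts then evolve independently. Each crosses a uniformly random incident edge with probability $a$, and otherwise stays. This is because the $m$ tags agree in a given entry with probability $D^{1-m}$, independently over the entries.

For a partition $\mathcal C$ of the states, let $\Gamma_1$ and $\Gamma_2$ be the probabilities that $\Pi_1$ and $\Pi_2$ take a uniform state out of its cluster. Let $\Phi$ be the sum of the corresponding probabilities for the $m$ slot moves. The *normalized cost* is
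$$\Psi(\mathcal C)=\Phi+W\Gamma_1+W\Gamma_2.$$

### 5.2 The analysis

**Lemma 6.** *If $H$ has value at least $1-\delta$, then some partition into clusters of at most $k_0=2^{d+h}N^{m-1}$ states has $\Psi\le1+\tau/2$.*

*Proof.* Take an optimal labeling $\ell$ and put $\ell(w)=\sum_{i\le d}\ell(w_i)$. Group the states by the tag $o_{\ell(w)}$. This tag leaves $2^{d+h}$ choices for $w$ and then $N^{m-1}$ choices for the other tags, which gives the size bound.

Among the slot moves, only $P_{\ell(w)}$ can change the cluster, so $\Phi\le1$. An expander flip changes neither $\ell(w)$ nor the slots, so $\Gamma_2=0$. A flip across a satisfied edge shifts $\ell(w)$ and the slots by the same amount, and so preserves the cluster. By (F2), $\Gamma_1\le da\delta=W\delta$. Finally, $W^2\delta\le\tau^2\le\tau/2$. $\square$

For soundness, fix a partition $\mathcal C$ into clusters of at most $n^{1-\epsilon}$ states. Apply Section 4 to the restriction of $\mathcal C$ to each fibre. This defines heavy pieces and a list $J_w$ for every location $w$. Let $\Delta$ and $A$ now denote the unions, over all fibres, of the sets with these names. Averaging Theorem 3 gives
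$$\Phi\ge2-2\mu(\Delta)-\mu(A)-8\tau.\tag{3}$$
We first show that the expander move controls $\Delta$.

**Lemma 7.** $\ \mu(\Delta)\le\Gamma_2+\tau$.

*Proof.* Fix a cluster $C$. Let $U$ be the set of locations whose fibres contain at least $\rho N^m$ states of $C$, and let $\widetilde U$ be the union of these fibres. Then $\rho\,\mu(\widetilde U)\le\mu(C)$. Since $n\le M^{d+h}N^m$, the choice of $h$ gives
$$|U|\le\frac{n^{1-\epsilon}}{\rho N^m}\le\frac{M^{h-r-1}}\rho.$$

Fix the game coordinates, and let $g:V(X)^h\to\{0,1\}$ indicate the corresponding slice of $U$. Its mean $\beta$ is at most $M^{-r-1}/\rho$. By (F2), the expander move acts on the remaining coordinates as $K^{\otimes h}$, where $K$ takes a random-walk step in $X$ with probability $a$ and otherwise stays. The nontrivial eigenvalues of $K$ lie in $[0,1-a/2]$.

Write $g=\sum_{S\subseteq[h]}g_S$ for the orthogonal (Efron–Stein) decomposition. For $|S|\le r$, the conditional expectation of $g$ given the coordinates in $S$ has mean $\beta$ and is at most $\beta M^r$ everywhere. Since $g_S$ is a projection of it,
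$$\|g_S\|^2\le\beta^2M^r\le\frac{\beta}{\rho M}.$$
For $|S|>r$, the operator $K^{\otimes h}$ has norm at most $(1-a/2)^r$ on the $S$-component. Therefore
$$\langle g,K^{\otimes h}g\rangle\le\left(\frac{2^h}{\rho M}+(1-a/2)^r\right)\beta\le\rho\tau^2\beta.$$

Averaging over the slices and using (F1),
$$\|\Pi_2\mathbf 1_{\widetilde U}\|^2=\langle\mathbf 1_{\widetilde U},\Pi_2\mathbf 1_{\widetilde U}\rangle\le\rho\tau^2\mu(\widetilde U)\le\tau^2\mu(C).$$
By Cauchy–Schwarz, an expander move starts in $C\cap\widetilde U=C\cap\Delta$ and ends in $C$ with probability at most $\langle\Pi_2\mathbf 1_{\widetilde U},\mathbf 1_C\rangle\le\tau\mu(C)$. Summing over $C$, it starts in $\Delta$ and stays in its cluster with probability at most $\tau$. $\square$

Now let $T$ be a uniform state, and let $T'$ result from a game move. Denote their locations by $w$ and $w'$, and let $c$ be the total rotation of the slots. The next lemma shows that heavy pieces of one cluster almost always respect this rotation.

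**Lemma 8.** *With probability at most $\tau^3$, the states $T$ and $T'$ lie in heavy pieces $Q$ and $Q'$ of the same cluster and $j(Q')\ne j(Q)+c$.*

*Proof.* Fix a heavy piece $Q$ of a cluster $C$ at a location $w$. A game move can reach at most $(D+1)^d$ locations from $w$. Pieces are cut only from thin parts, so $C$ has at most $\rho N/\eta$ heavy pieces in each fibre. Let $Y$ be the set of tags $o(Q')$ of the heavy pieces $Q'$ of $C$ in the reachable fibres. Then $|Y|\le(D+1)^d\rho N/\eta$.

If $T\in Q$ and the event occurs, then $T$ carries $o(Q')\in Y$ in slot $j(Q')-c\ne j(Q)$. The number of states of $Q$ with a tag of $Y$ outside slot $j(Q)$ is at most
$$m|Y|N^{m-2}\le\frac{m(D+1)^d\rho}{\eta^2}\,|Q|\le\tau^3|Q|.$$
Summing over the disjoint pieces $Q$ proves the lemma. $\square$

**Lemma 9.** *If $H$ has value at most $\delta$, then $\Psi(\mathcal C)>2-13\tau$.*

*Proof.* Suppose that $\Psi(\mathcal C)\le2-13\tau$. Then $\Gamma_1,\Gamma_2\le2\tau^3$. Lemma 7 gives $\mu(\Delta)\le2\tau$, and (3) then gives $\mu(A)\ge\tau$. By (F1),
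$$\Pr[T,T'\in A]=\|\Pi_1\mathbf 1_A\|^2\ge\mu(A)^2\ge\tau^2.$$

We discard three events:

- $T$ and $T'$ lie in different clusters, which has probability at most $2\tau^3$;
- the event of Lemma 8, which has probability at most $\tau^3$;
- $w=w'$, which has probability $(1-a)^d\le e^{-W}\le\tau^3$.

So with probability at least $\tau^2-4\tau^3>\tau^3$, we have $w\neq w'$ and some $j\in J_w$ satisfies $j+c\in J_{w'}$.

Choose $\Lambda(w)\in J_w$ uniformly and independently for all locations, taking $\Lambda(w)=0$ if the list is empty. The lists have size at most $1/(\tau\eta)$, so some outcome $\Lambda$ satisfies
$$\Pr[\,w\ne w'\text{ and }\Lambda(w')=\Lambda(w)+c\,]>\tau^3(\tau\eta)^2\ge\delta.\tag{4}$$

Condition on the nonempty set of coordinates that move, and let $i$ be the first of them. Condition also on the starting points and crossed edges of all other coordinates, and on the side of $H$ that contains $w_i$. By (F2), the edge $e=w_iw_i'$ crossed in coordinate $i$ is then uniform in $H$. Moreover, $c=c(w_i,e)+c_0$ for a constant $c_0$.

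Under this conditioning, $\Lambda(w)$ depends only on $w_i$, and $\Lambda(w')-c_0$ depends only on $w_i'$. These two functions are defined on opposite sides of $H$, so together they form a labeling of $H$. The event in (4) says that this labeling satisfies $e$, which has probability at most $\delta$. This contradicts (4). $\square$

### 5.3 The resulting inapproximability

It remains to express $\Psi$ as a number of deletions in an unweighted graph.

**Proof of Theorem 1.** Put $R=2^{d+h}N$. The matrix
$$R\Big(\sum_jP_j+W\Pi_1+W\Pi_2\Big)$$
is symmetric and has nonnegative integer entries. Its off-diagonal entries define a multigraph on the states, of maximum degree at most $R(m+2W)$. A partition $\mathcal C$ cuts exactly $\frac12Rn\,\Psi(\mathcal C)$ of its edges.

Let $b=R(m+2W)+1$. Replace every state by a clique on $b$ vertices. Realize each edge of the multigraph between the corresponding cliques, using each clique vertex at most once. This gives a simple graph $(V,E^+)$ with $|V|=bn$ and maximum degree at most $b$. Put
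$$k=bk_0,\qquad B=(1+\tau)\frac{Rn}2,\qquad\lambda_0=\frac{\tau R}{2bk}.$$
The constants $k$ and $\lambda_0$ depend only on $\epsilon$, and the construction takes polynomial time.

Suppose that $H$ has value at least $1-\delta$. Lemma 6 yields a $k$-feasible partition of $V$ with $p\le(1+\tau/2)Rn/2$. It has $q\le bnk/2$, and hence $p+\lambda_0q\le B$.

Suppose that $H$ has value at most $\delta$, and let $\mathcal P$ have parts of size at most $(bn)^{1-\epsilon}$. Whenever a clique is split, remove its vertices from their parts and make it a part of its own. This restores at least $b-1$ edges and cuts at most $b-1$ new ones, so $p$ does not increase. Afterwards each part consists of at most $\max\{1,(bn)^{1-\epsilon}/b\}\le n^{1-\epsilon}$ whole cliques. Lemma 9 gives
$$p(\mathcal P)>(2-13\tau)\frac{Rn}2\ge(2-15\tau)B\ge(2-\epsilon)B.$$
The theorem now follows from Lemma 2. $\square$

**Proof of Corollary 1.** Theorem 2 gives $\alpha\le2$ and the "only if" direction.

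For the converse, fix $\epsilon$ and take $k$ and $\lambda_0$ from Theorem 1. Let $k'\ge k$ and $\lambda\le\lambda_0$ be fixed. All sufficiently large instances have $k'\le|V|^{1-\epsilon}$, so their optimum with capacity $k'$ is either at most $B$ or greater than $(2-\epsilon)B$. In the first case, by Markov's inequality, an algorithm with expected ratio below $2-\epsilon$ finds a partition of cost at most $(2-\epsilon)B$ with constant probability. This would put NP in BPP. Hence $\alpha(k',\lambda)\ge2-\epsilon$. $\square$

## 6 Conclusion

We determined when the factor $2$ of cluster sampling can be improved by a uniform margin. Under the Unique Games Conjecture, this is possible exactly when one stays away from the regime of large capacities and cheap insertions. In that regime, no polynomial-time algorithm gains a constant over sampling, even when it may use clusters of size $|V|^{1-\epsilon}$ against an optimum with clusters of constant size.

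Our two bounds agree in the limit, but not in their rates, since the capacity in Theorem 1 is a very large function of $\epsilon$. It remains open how fast $2-\alpha(k,0)$ tends to zero with $k$, and how fast $2-\sup_k\alpha(k,\lambda)$ tends to zero with $\lambda$. Our reduction gives no new lower bound at $\lambda=1$.
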